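\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\Area}{\operatorname{Area}}

\title{How much uncertainty can a residual probe see?\\
Sharp bounds for the Tweedie probe of an exact denoiser,\\ over all timesteps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A residual probe re-noises one sample of a diffusion model and records how much the denoiser's output varies at each voxel. Ribas and Oliveras Tous use it, at one timestep, in place of an ensemble of reverse chains. We ask how close it can come to the predictive variance that the ensemble measures, given an exact denoiser, unlimited noise draws and every timestep.

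We first construct a law on which the probe fails at all timesteps at once: all but a vanishing fraction of the high-variance voxels are ranked below every low-variance voxel. The missed variance lies in discrete alternatives, which the denoiser either averages away or resolves outright.

We then show that the size of the miss is the largest possible. Integrated over the logarithm of the noise level, the probe equals the predictive variance for Gaussian laws, and its expectation is within a factor $11$ of it for log-concave laws. Over all laws on $\R^d$ with voxel kurtosis at most $3$, the best worst-case factor between the expected total of the map and the total variance is $\Theta(d^{1/3})$ for fixed non-negative weightings of the timesteps, and $\Theta(d^{1/4})$ for arbitrary monotone, homogeneous rules. The integral attains the first rate and the peak over timesteps attains the second. These limits concern maps built from the probe variances alone.
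\end{abstract}

\section{Introduction}

When a diffusion model predicts a follow-up scan, the usual uncertainty map is the per-voxel variance of many reverse chains. If the model is right, this \emph{predictive variance} is the expected squared error of the mean prediction. It is also expensive. \citet{ribas} propose a substitute that needs one chain, the Tweedie Probe-Tangent (T-PT). It corrupts the chain's output repeatedly at a fixed timestep and takes the variance of the denoiser's residual.

Their theory is local: at small noise the probe reads the tangent space of the data manifold. Their comparison with the ensemble is empirical and mixed. The probe is competitive inside brain tissue and behind on lung CT. In the changed region of the lung, its rank correlation with the error rises from $0.042$ to $0.145$ as the timestep grows, against the ensemble's $0.265$. This raises a question that a sweep cannot settle. Would a better timestep, or a combination of timesteps, close the gap, or is there variance that the probe cannot see?

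We answer this for an exact denoiser and unlimited draws, in two parts. First, we construct laws whose variance is almost invisible to the probe at every timestep (Sec.~\ref{sec:diagnosis}). They give a reversed ranking, and two models with nearly equal probe maps and very different variances.

Second, we prove that no law of bounded voxel kurtosis hides more of its total variance, up to constants (Sec.~\ref{sec:response}). Two summaries of the probe's dependence on the timestep are enough: its area and its peak. Table~\ref{tab:main} collects the results.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
laws on $\R^d$ & use of the timesteps & factor & compared quantity\\
\midrule
Gaussian & area & $1$ & each voxel, each sample\\
log-concave & area & $\le 11$ & each voxel, in expectation\\
voxel kurtosis $\le3$ & best fixed weighting (area) & $\Theta(d^{1/3})$ & total, in expectation\\
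voxel kurtosis $\le3$ & best monotone homogeneous rule (peak) & $\Theta(d^{1/4})$ & total, in expectation\\
\bottomrule
\end{tabular}
\caption{Worst-case factor between the probe map and the predictive variance. The $O(d^{1/3})$ guarantee also holds separately at each voxel of at least average variance.}
\label{tab:main}
\end{table}

\section{Related work and theory gap}

\paragraph{Re-noising probes.}
\citet{ribas} identify the probe's covariance on flat manifolds and, at small noise, on curved ones. \citet{devita} take the variance of the scores under re-noising, which is a different statistic, and sum it over a few timesteps. Neither work bounds its map in terms of the predictive variance, and we know of no earlier bound that does.

\paragraph{Sharp transitions in Gaussian noise.}
The minimum mean-square error (MMSE) of a good code drops abruptly at one noise level \citep{merhav,reeves}. \citet{nilesweed} characterise the all-or-nothing form of this drop through the I-MMSE identity of \citet{gsv}. Our construction uses that area argument in quantitative form, with standard random-coding estimates. The square-root width of the transition is familiar from finite-energy coding \citep{ppv}.

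The closest converse is due to \citet{dytso}, who use a change of measure to show that the MMSE in dimension $d$ cannot fall by a constant amount per coordinate on a scale finer than $d^{-1/2}$. That bounds the slope of the whole MMSE. The probe measures only its variance part, given the clean input, and a slope bound leaves open that nearly all of the MMSE is squared bias. We bound the variance part itself. The change of measure in App.~\ref{app:area} is in the spirit of theirs, applied to martingale increments.

\paragraph{Tools.}
We follow the posterior as the noise decreases, as in stochastic localisation \citep{eldan,elalaoui}. The slow decay of variance that we use for log-concave laws is standard there \citep{cheneldan}. Averaging a pointwise Cram\'er--Rao bound over the prior is also classical; see \citet{benhaim}. What is new is the comparison of the probe with the predictive variance, and its two exponents.

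\section{Diagnosis: is there variance the probe cannot see?}
\label{sec:diagnosis}

\paragraph{What is computed.}
Let $p$ be the model's predictive law on $\R^d$, with any conditioning held fixed, and let $X\sim p$. Put $V_i=\Var(X_i)$ and $V=\sum_iV_i$, and assume throughout that $0<V<\infty$. Voxel $i$ has \emph{kurtosis at most} $\kappa\ge1$ if $\E(X_i-\E X_i)^4\le\kappa V_i^2$.

We index timesteps by the noise level $s=(1-\bar\alpha_t)/\bar\alpha_t$ and allow every $s>0$. With $\xi\sim\mathcal N(0,I)$, the exact denoiser is $m_s(y)=\E[X\mid X+\sqrt s\,\xi=y]$. At a clean point $x$, the residual of \citet{ribas} equals $(m_s(x+\sqrt s\,\xi)-x)/\sqrt s$. In image units and with unlimited draws, their squared map is therefore
\begin{equation}
P_i(s,x):=\Var_\xi\, m_{s,i}(x+\sqrt s\,\xi),
\end{equation}
which is $s\,C_t(x)_{ii}$ in their notation. We call $s\mapsto P_i(s,x)$ the \emph{profile} of voxel $i$. The probe point is one exact sample from $p$. The letters $c$ and $C$ denote positive absolute constants.

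\paragraph{Rules.}
A \emph{rule} is a measurable map $F$ from profiles to $[0,\infty]$ that is monotone and homogeneous: $P\le P'$ implies $F(P)\le F(P')$, and $F(aP)=aF(P)$ for $a\ge0$. It produces the map $i\mapsto F(P_i(\cdot,x))$. A \emph{fixed weighting} is a rule $F(P)=\int P\,dw$ for a non-negative measure $w$. T-PT is the case of a point mass. Maxima and quantiles over timesteps are also rules.

\paragraph{A reference profile.}
Split the voxels into groups of size $rL$, and give all voxels of a group one shared $\mathcal N(0,1/r)$ value, independently across groups. Call this image $G^{(r)}$. A Gaussian law with covariance $\Sigma$ has
\begin{equation}
P_i(s,x)=s\,[\Sigma^2(\Sigma+sI)^{-2}]_{ii}.
\label{eq:gauss}
\end{equation}
Every voxel of $G^{(r)}$ thus has variance $1/r$ and profile $b(s/L)/r$, where
\[
b(u):=\frac{u}{(1+u)^2}.
\]

\subsection{Variance hidden from every timestep}

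The next laws have about the same variance map as $G^{(1)}$, and profiles smaller by a factor of order $L$.

\begin{theorem}[Hidden variance]
\label{thm:hidden}
Let $L$ be a sufficiently large power of two. Each law below is centred and finitely supported, with $1\le V_i\le2$ and kurtosis at most $3$ at every voxel.
\begin{enumerate}[label=(\roman*)]
\item For $d=L^4$ there are a law on $\R^d$ and numbers $\beta_i\ge0$ with $d^{-1}\sum_i\beta_i\le C$ such that, for every voxel $i$, every $s>0$ and every $x$ in the support,
\[
P_i(s,x)\le\frac{\beta_i}{L}\,b(s/L).
\]
\item For $d=L^3$ and every non-negative measure $w$ there is a law on $\R^d$ such that, for every $x$ in the support,
\[
\frac1d\sum_i\int P_i(s,x)\,dw(s)\le\frac CL\int b(s/L)\,dw(s).
\]
\end{enumerate}
\end{theorem}

\noindent
The proof is in App.~\ref{app:hidden}. Informally, the building block is a binary linear code of length $L^3$ with about $e^{L^2/2}$ words. For $s$ above $L$ the denoiser returns almost zero, whatever the noise draw. For $s$ below $L$ it returns the codeword, whatever the noise draw. Its output varies appreciably only in a window of relative width $1/L$.

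For (ii) we scale the code so that the window falls where $w$ is light. For (i) we mix $L$ independent copies with staggered windows, so that only a fraction $O(1/L)$ of the variance is visible at any one timestep.

\subsection{Consequences for the map}

T-PT is offered as a ranking, so a loss of scale alone would not count against it. The loss can, however, be confined to one part of the image.

\begin{corollary}[Reversed rankings and near-identical maps]
\label{cor:rank}
Let $X$ follow the law of Thm.~\ref{thm:hidden}(i). Let $r\in[2,L]$ be a power of two, and let $G=G^{(r)}\in\R^d$ be independent of $X$.
\begin{enumerate}[label=(\roman*)]
\item In the image $(G,X)$, each voxel of the second half has at least $r$ times the variance of each voxel of the first. Yet, apart from a fixed fraction at most $Cr/L$ of the second half, each has a smaller probe value than every voxel of the first half, at every timestep and every point of the support.
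\item The images $(G,G)/\sqrt2$ and $(G+X,G-X)/\sqrt2$ have variances that differ by a factor greater than $r$ at every voxel. At every timestep and all points of their supports, their probe values at voxels $i$ and $d+i$ agree within a factor $1+\beta_ir/L$.
\end{enumerate}
\end{corollary}

\begin{proof}
The denoiser acts separately on independent blocks and commutes with orthogonal maps. In (i) the first half has profile $b(s/L)/r$, and Markov's inequality bounds the fraction of voxels with $\beta_i\ge L/r$. In (ii) the profiles are $b(s/L)/2r$ and $b(s/L)/2r+P_i(s,x)/2$, while the variances are $1/2r$ and $1/2r+V_i/2$.
\end{proof}

With $r$ of order $\sqrt L$, the contrast in (i) grows like $d^{1/8}$ and the exceptional fraction vanishes. Every rule that is finite and non-zero on the reference profile inherits the reversal.

Part (ii) covers procedures that are not monotone. For fixed $\varepsilon\in(0,1)$, a mean relative change of $\varepsilon$ in the probe maps can conceal a factor of order $\varepsilon d^{1/4}$ in the variance.

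\section{Response: the area and the peak of the profile}
\label{sec:response}

\subsection{The area}

Define
\[
\Area_i(x):=\int_0^\infty P_i(s,x)\,\frac{ds}{s}.
\]
This is T-PT's residual variance integrated over the noise level. It needs one chain and no derivatives, and importance sampling of $s$ estimates it without bias.

\begin{proposition}[Gaussian and log-concave laws]
\label{prop:basic}
Every law satisfies $\E\Area_i(X)\le V_i$. Equality holds at all voxels if and only if the law is Gaussian, and then $\Area_i(x)=V_i$ for every $x$. If the law is log-concave, then $\E\Area_i(X)\ge V_i/11$ at every voxel.
\end{proposition}

\noindent
The proof is in App.~\ref{app:basic}. In particular, no Gaussian law can be misranked at all timesteps. Without log-concavity the loss is at most a cube root.

\begin{theorem}[Area bound]
\label{thm:area}
If voxel $i$ has kurtosis at most $\kappa$, then
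\[
\E\Area_i(X)\;\ge\;c\,\Bigl(\frac{V_i}{\kappa V}\Bigr)^{1/3}V_i .
\]
If every voxel does, then $\sum_i\E\Area_i(X)\ge c\,(\kappa d)^{-1/3}V$.
\end{theorem}

\noindent
The proof, in App.~\ref{app:area}, balances two effects. Suppose that half of the voxel's variance is resolved at noise level $s$. If $s$ is small, the Cram\'er--Rao inequality forces the denoiser to respond to the noise, and the probe sees a fraction of order $V_i/s$. If $s$ is large, the component of the noise along $X$ imitates a relative change of order $\sqrt{s/V}$ in the noise level. Independent draws then disagree over a window of that width. The larger of the two fractions is at least $(V_i/V)^{1/3}$.

\subsection{The peak}

A narrow window has small area, but a scan over timesteps can find it. This improves the exponent, even if all voxels must share the chosen timestep.

\begin{theorem}[Peak bound]
\label{thm:peak}
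If every voxel has kurtosis at most $\kappa$, then
\[
c\,(\kappa d)^{-1/4}\,V\;\le\;\E\sup_{s>0}\sum_iP_i(s,X)\;\le\;\sum_i\E\sup_{s>0}P_i(s,X)\;\le\;4V .
\]
\end{theorem}

\noindent
The proof is in App.~\ref{app:peak}. As the noise falls, the denoiser's output is a martingale that travels from $\E X$ to $X$. Given $X$, each increment splits into a fluctuation and a drift. The probe bounds the fluctuation directly. It also bounds the mean Jacobian, which limits the drift. A uniformly small profile would leave the martingale unable to cover the distance.

\subsection{Both exponents are sharp}

The \emph{distortion} of a rule $F$ in dimension $d$ is the infimum of those $D$ for which some calibration constant $\lambda>0$ gives
\[
V/D\;\le\;\lambda\sum_i\E\,F\bigl(P_i(\cdot,X)\bigr)\;\le\;V
\]
for every law on $\R^d$ with kurtosis at most $3$ at every voxel. The rule may depend on $d$.

\begin{corollary}[Optimal distortion]
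\label{cor:opt}
The least distortion of a fixed weighting is $\Theta(d^{1/3})$, and the area attains this order. The least distortion of any rule is $\Theta(d^{1/4})$, and the peak $F(P)=\sup_sP(s)$ attains this order.
\end{corollary}

\begin{proof}
The upper bounds are Prop.~\ref{prop:basic} and Thms.~\ref{thm:area} and~\ref{thm:peak}. Since $D\ge1$, we may take $d$ large in the lower bounds. Let $L$ be the largest power of two with $d':=L^3\le d$ for weightings, or with $d':=L^4\le d$ for general rules. Pad laws on $\R^{d'}$ with constant voxels. The law of $G^{(1)}$ forces $\lambda F(b(\cdot/L))\le1$. The corresponding law of Thm.~\ref{thm:hidden} then gives $d'/D\le Cd'/L$.
\end{proof}

\section{Discussion and limitations}

\paragraph{Where the missing variance goes.}
The MMSE of a voxel is the expected probe value plus the expected squared bias, and it tends to $V_i$ as $s\to\infty$. The bias is $\sqrt s$ times the mean residual, which T-PT subtracts. Our negative results do not cover a method that keeps this mean, or uses the sample itself, or reads the Tweedie diagonal. They say that a method must use some such information to beat $d^{1/4}$ in a stable way.

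\paragraph{The changed region.}
Discrete alternatives for how a lesion evolves could be visible to an ensemble and largely invisible to the probe. That would be consistent with the lung results of \citet{ribas}, but we have not tested it. It would not explain why their ensemble also degrades in that region.

\paragraph{Scope.}
The results assume an exact denoiser, and the positive ones use a continuum of noise levels. We do not bound the number of network evaluations needed to estimate the area or the peak. The constants in the three theorems are not optimised, so the exponents give no numerical prediction at $128^3$ voxels. The hard laws have very many modes, and we do not claim that a network would learn them. The $d^{1/4}$ guarantee is for the total variance; whether it holds voxel by voxel remains open.

\section{Conclusion}

With an exact denoiser, using all timesteps makes the residual probe exact on Gaussian laws and accurate to a constant, in expectation, on log-concave ones. At bounded kurtosis it can still miss all but a $d^{-1/4}$ fraction of the variance at every timestep, and this is the worst case. More draws or a better timestep cannot remove that loss.

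\appendix

\section*{Appendix roadmap}
App.~\ref{app:hidden} gives the construction and can be read alone. App.~\ref{app:basic} records three standard facts and proves Prop.~\ref{prop:basic}. Apps.~\ref{app:area} and~\ref{app:peak} use those facts to prove the area and peak bounds. Logarithms are natural.

\section{Proof of Theorem~\ref{thm:hidden}}
\label{app:hidden}

\paragraph{Step 1: the code.}
Put $N=L^3$ and choose an integer $k$ with $L^2/2-1\le(k+1)\log2\le L^2/2$. View $\{\pm1\}^N$ as a group under coordinatewise multiplication, with identity $\one$. Draw $z_1,\dots,z_k$ independently and uniformly from it. Put $z_I=\prod_{l\in I}z_l$ and let $\Cc=\{\pm z_I:I\subseteq[k]\}$. For $W$ uniform on $\Cc$ define
\[
\chi_i(a):=\E\Bigl[\prod_{j=1}^N(1+aW_j)\Bigm|W_i=1\Bigr]-1 .
\]
A character has mean $0$ or $1$ on a subgroup. So $\chi_i$ is a polynomial with non-negative coefficients and no constant term, and $\chi_i(a)\ge a$ for $a\ge0$.

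Let $a_0=1/(4L)$. We claim that, with positive probability, $|\Cc|=2^{k+1}$ and
\begin{equation}
\frac1{|\Cc|}\sum_{x\in\Cc\setminus\{\pm\one\}}e^{\langle x,\one\rangle^2/4N}\le2,
\qquad
\chi_i(a_0)\le2a_0\ \text{ for all }i.
\label{eq:code}
\end{equation}
For $I\ne\emptyset$ the word $z_I$ is uniform. Hence the size condition fails with probability at most $2^{k+1-N}$. With $\zeta$ a standard normal,
\[
\E e^{\langle z_I,\one\rangle^2/4N}=\E e^{\zeta\langle z_I,\one\rangle/\sqrt{2N}}\le\E e^{\zeta^2/4}=\sqrt2 .
\]
By Markov's inequality, the first bound in \eqref{eq:code} fails with probability at most $1/\sqrt2+o(1)$.

Given $W_i=1$, the word $W$ is $(z_I)_i\,z_I$ for a uniform $I$. For $I\neq\emptyset$ its other coordinates are independent signs under the draw of the code. So the non-negative variable $\chi_i(a_0)-a_0$ has mean at most $2^{-k}(1+a_0)^N\le2e^{1-L^2/4}$. By Markov's inequality and a union bound, the second bound fails with probability $o(1)$. This proves the claim, and we fix such a code.

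Let $U=\langle W,\one\rangle$ if $W\ne\pm\one$, and $U=0$ otherwise. It is symmetric, and $\E e^{U^2/4N}\le3$ gives $\E U^{2j}\le3\,j!\,(4N)^j$. Summing the exponential series with $(2j)!\ge2^j(j!)^2$ gives the first of
\begin{equation}
\E e^{\eta U}\le e^{6N\eta^2}\quad(\eta\in\R),
\qquad
|U|\le2L\sqrt N\le N/4 .
\label{eq:subg}
\end{equation}
The second follows from $e^{U^2/4N}\le2|\Cc|$, for $L\ge64$. By the group property, the inner products of the code with any fixed codeword form the same multiset as those with $\one$.

Write $t=L/s$ and $\gamma=1/s=t/L$. The observation is equivalent to $O=\sqrt\gamma\,W+\xi$. Let $\mu_i(t)$ be the MMSE of $W_i$ given $O$, and let $\mu$ be the average of the $\mu_i$. Each $\mu_i$ is non-increasing with values in $[0,1]$.

\paragraph{Step 2: for $t>1$ the word is recovered.}
Decode by maximising $T_x=\langle x,O\rangle/\sqrt N$ over $x\in\Cc$. Each $\mu_i$ is at most four times the error probability.

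Let $1\le t\le4$, and put $u=L(\sqrt t-1)/2$ and $\tau=L+u$. Since $T_W\sim\mathcal N(L\sqrt t,1)$, we have $\Pr(T_W\le\tau)\le e^{-u^2/2}$. If $T_W>\tau$, then $T_{-W}<0$. For the other words, Chernoff's bound and \eqref{eq:subg} give
\[
\Pr\bigl(T_x\ge\tau\text{ for some }x\ne\pm W\bigr)
\le|\Cc|\inf_{\eta>0}e^{-\eta\tau+\eta^2/2+6\gamma\eta^2}
\le\exp\Bigl(\frac{L^2}2-\frac{\tau^2}{2(1+12\gamma)}\Bigr).
\]
Now $1+12\gamma\le(1+24/L)^2$. For $u\ge24$ and $L\ge24$ this yields
\[
\frac{\tau^2}{1+12\gamma}\ge L^2\Bigl(1+\frac{u-24}{L+24}\Bigr)^2\ge L^2+L(u-24).
\]
The error probability is therefore at most $Ce^{-u}$, a bound that is trivial for $u<24$. Also $u\ge L(t-1)/6$.

For $t\ge4$, note from \eqref{eq:subg} that distinct words have squared distance at least $3N/2$. A union bound over pairwise errors gives error probability at most $|\Cc|e^{-3\gamma N/16}\le e^{-L^2t/16}$. In summary,
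\begin{equation}
\mu_i(t)\le Ce^{-L(t-1)/6}\quad(1\le t\le4),
\qquad
\mu_i(t)\le4e^{-L^2t/16}\quad(t\ge4).
\label{eq:decode}
\end{equation}

\paragraph{Step 3: for $t<1$ almost nothing is recovered.}
The I-MMSE identity \citep{gsv} states that the derivative of $I(W;O)$ in $\gamma$ is half the total MMSE. Hence $\frac{L^2}2\int_0^\infty\mu\,dt=\log|\Cc|$, and $\int_0^\infty\mu\,dt\ge1-2/L^2$. By \eqref{eq:decode}, $\int_1^\infty\mu\,dt\le C/L$. It follows that $\int_0^1(1-\mu)\,dt\le C/L$. With $g_i:=\min(\mu_i,1-\mu_i)$ we obtain
\begin{equation}
\frac1N\sum_i\int_0^\infty g_i(t)\,dt\le\frac CL .
\label{eq:window}
\end{equation}

\paragraph{Step 4: a pointwise bound for small $t$.}
Let $Q$ be the law that $O$ would have if $W$ were uniform on the whole cube. Given $W=x$, the density of $O$ relative to $Q$ is $\prod_j(1+x_j\tanh(\sqrt\gamma O_j))$. Under $Q$ these hyperbolic tangents are independent and centred, with a common second moment $a\le\gamma(1+\gamma)$.

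The product of two independent words drawn given $W_i=1$, or given $W_i=-1$, is uniform on $\{x\in\Cc:x_i=1\}$. Expanding the squared density therefore shows that the law of $O$ given either value of $W_i$ has $\chi^2$-divergence $\chi_i(a)$ from $Q$. Mutual information is at most the mean Kullback--Leibler divergence from $Q$, and that is at most the $\chi^2$-divergence. With Pinsker's inequality,
\[
1-\mu_i(t)=\E\bigl(\E[W_i\mid O]\bigr)^2\le2I(W_i;O)\le2\chi_i(a).
\]
For $t\le1/8$ we have $a\le2t/L\le a_0$. Since $\chi_i(a)/a$ is non-decreasing, \eqref{eq:code} gives $1-\mu_i(t)\le8t/L$. Together with \eqref{eq:decode},
\begin{equation}
g_i(t)\le C\,b(t)/L\qquad\text{for }t\le1/8\text{ and for }t\ge4 .
\label{eq:tails}
\end{equation}

\paragraph{Step 5: staggered copies.}
Multiplication by a codeword preserves both the code and the law of the noise. So the profile of voxel $i$ is the same at every codeword, and equals $\E\Var(\hat W_i\mid W)$, where $\hat W_i=\E[W_i\mid O]$. This is at most $\E(\hat W_i-W_i)^2=\mu_i$ and at most $\E\hat W_i^2=1-\mu_i$. The profile is thus at most $g_i(L/s)$.

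For $l=0,\dots,L-1$ put $v_l=1+l/L$, and let $P_i^{(l)}$ be the profile of $\sqrt{v_l}\,W$. By scaling, $P_i^{(l)}(s)\le2g_i(v_lt)$. We claim that
\begin{equation}
\sum_{l=0}^{L-1}P_i^{(l)}(s)\le\beta_i\,b(s/L)\quad\text{for all }s>0,
\qquad
\beta_i:=C\Bigl(1+L\int_0^\infty g_i\,dt\Bigr).
\label{eq:stagger}
\end{equation}
Note that $b(s/L)=b(t)$. For $t\notin[1/16,4]$ the claim follows from \eqref{eq:tails} and $b(v_lt)\le2b(t)$. For $t\in[1/16,4]$ the value $b(t)$ is bounded below. The function $g_i$ is unimodal and at most $1/2$, and the points $v_lt$ have spacing $t/L$. So $\sum_lg_i(v_lt)\le1+(L/t)\int g_i$, which proves \eqref{eq:stagger}. By \eqref{eq:window}, the average of the $\beta_i$ is at most $C$.

\paragraph{Step 6: the two laws.}
For (ii), average \eqref{eq:stagger} over $i$ and integrate against $w$. The least of the $L$ terms is at most $(C/L)\int b(s/L)\,dw$. Take the corresponding law of $\sqrt{v_l}\,W$.

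For (i), let $W^{(0)},\dots,W^{(L-1)}$ be independent copies of $W$, and let $H$ be an $L\times L$ Hadamard matrix. Set
\[
X_{(j,i)}=L^{-1/2}\sum_lH_{jl}\sqrt{v_l}\,W^{(l)}_i .
\]
Each voxel is a weighted sum of independent signs, so its kurtosis is at most $3$. Its variance is $L^{-1}\sum_lv_l\in[1,2]$. The mixing is orthogonal, and given the clean point the denoised blocks are independent. Voxel $(j,i)$ therefore has profile $L^{-1}\sum_lP_i^{(l)}$, and \eqref{eq:stagger} completes the proof. \qed

\section{Standard facts, and proof of Proposition~\ref{prop:basic}}
\label{app:basic}

From now on we take $\E X=0$, as we may by translation. Let $B$ be a Brownian motion in $\R^d$ independent of $X$. Put $\theta_\gamma=\gamma X+B_\gamma$, and let $\F_\gamma$ be its filtration. The posterior depends only on $\theta_\gamma/\gamma$, which is an observation at noise level $s=1/\gamma$. Write
\[
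M_\gamma=\E[X\mid\F_\gamma],\qquad
\Sigma_\gamma=\Cov(X\mid\F_\gamma),\qquad
\bar\Sigma_\gamma(x)=\E[\Sigma_\gamma\mid X=x].
\]
Then $P_i(1/\gamma,x)=\Var(M_{\gamma,i}\mid X=x)$. With $\bar P_i(\gamma):=\E P_i(1/\gamma,X)$, we have $\E\Area_i(X)=\int_0^\infty\bar P_i(\gamma)\,d\gamma/\gamma$.

For $f\in L^2(p)$ let $\mmse_f(\gamma)=\E\Var(f(X)\mid\F_\gamma)$, and write $\mmse_i$ when $f(x)=x_i$. It decreases from $\Var f(X)$ at $\gamma=0$ to zero at infinity.

\paragraph{Filtering.}
The filtering equation \citep[see][]{eldan,elalaoui} is
\begin{equation}
d\,\E[f(X)\mid\F_\gamma]=\Cov(f(X),X\mid\F_\gamma)\cdot\bigl((X-M_\gamma)\,d\gamma+dB_\gamma\bigr),
\label{eq:filter}
\end{equation}
where the last bracket is the increment of an $\F$-Brownian motion. It\^o's isometry gives
\begin{equation}
\mmse_f(\gamma)-\mmse_f(\gamma')=\int_\gamma^{\gamma'}\E\,|\Cov(f(X),X\mid\F_u)|^2\,du .
\label{eq:iso}
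\end{equation}

\paragraph{Gaussian variance bounds.}
A smooth function $h$, with $h$ and $\nabla h$ of polynomial growth, satisfies $|\E\nabla h(\xi)|^2\le\Var h(\xi)\le\E|\nabla h(\xi)|^2$. These are the Cram\'er--Rao and Poincar\'e inequalities, and equality holds in the second only for affine $h$.

Tweedie's formula says that $\nabla m_s$ is the posterior covariance divided by $s$. The growth condition holds because the posterior mean of $|X-y|^2$, given the observation $y$, is at most its prior mean. With $e_i$ the $i$th coordinate vector,
\begin{equation}
\gamma\,|\bar\Sigma_\gamma(x)e_i|^2\;\le\;P_i(1/\gamma,x)\;\le\;\gamma\,\E\bigl[|\Sigma_\gamma e_i|^2\mid X=x\bigr].
\label{eq:sandwich}
\end{equation}

\paragraph{Square function.}
A real martingale started at zero, with increments $\Delta_k$ and final value $Z$, satisfies $\|(\sum_k\Delta_k^2)^{1/2}\|_4\le3\|Z\|_4$ \citep{burkholder}. Suppose that voxel $i$ has kurtosis at most $\kappa$, and let $\Delta_k$ be the increments of $M_{\gamma,i}$ along a deterministic grid. By Cauchy--Schwarz, every event $\mathcal B$ satisfies
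\begin{equation}
\E\Bigl[\sum_k\Delta_k^2;\,\mathcal B\Bigr]\le9V_i\sqrt{\kappa\Pr(\mathcal B)} .
\label{eq:burk}
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
By \eqref{eq:sandwich} and \eqref{eq:iso}, $\E\Area_i(X)\le\int_0^\infty\E|\Sigma_\gamma e_i|^2d\gamma=V_i$. If equality holds at all voxels, then for some $(s,x)$ the Poincar\'e inequality is an equality in every coordinate. So $m_s$ is affine. By Tweedie's formula the score of $X+\sqrt s\,\xi$ is affine, so this vector is Gaussian, and hence so is $X$. Conversely, integrate \eqref{eq:gauss} using $\int_0^\infty\lambda^2(\lambda+s)^{-2}ds=\lambda$.

Now let $p$ be log-concave. Its posterior is $\gamma$-strongly log-concave, so $\Sigma_\gamma\preceq I/\gamma$ \citep{brascamp}. Thus $|\Cov(f(X),X\mid\F_\gamma)|^2\le\Var(f(X)\mid\F_\gamma)/\gamma$. By \eqref{eq:iso}, $\gamma\mmse_f(\gamma)$ is non-decreasing for every $f$.

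Fix $\gamma$. Put $\Delta=M_{e\gamma,i}-M_{\gamma,i}$ and $f(X)=\E[\Delta\mid X]$. Let $\Delta_f=\E[f(X)\mid\F_{e\gamma}]-\E[f(X)\mid\F_\gamma]$. Then
\[
\E f(X)^2=\E[f(X)\Delta]=\E[\Delta_f\Delta],
\qquad
\E\Delta_f^2=\mmse_f(\gamma)-\mmse_f(e\gamma)\le(1-1/e)\,\E f(X)^2 .
\]
Cauchy--Schwarz gives $\E f(X)^2\le(1-1/e)\,\E\Delta^2$. Therefore
\[
\E\Delta^2/e\le\E\Var(\Delta\mid X)\le2\bar P_i(\gamma)+2\bar P_i(e\gamma).
\]
Sum over $\gamma=e^{k+\omega}$ for $k\in\mathbb Z$, and average over $\omega\in(0,1)$. This gives $V_i\le4e\,\E\Area_i(X)$, and $4e<11$.
\end{proof}

\section{Proof of Theorem~\ref{thm:area}}
\label{app:area}

Assume $V_i>0$, and write $\E\Area_i(X)=\rho V_i$.

\paragraph{Step 1: a small area forces early resolution.}
By \eqref{eq:sandwich} and Jensen's inequality, $\bar P_i(\gamma)\ge\gamma\mmse_i(\gamma)^2$. Since $\mmse_i$ is non-increasing, $\rho V_i\ge\Gamma\mmse_i(\Gamma)^2$ for every $\Gamma>0$. In particular $\rho>0$. Fix $\Gamma=4\rho/V_i$, so that $\mmse_i(\Gamma)\le V_i/2$.

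\paragraph{Step 2: a grid and one good event.}
Let $n\ge1$ be an integer, chosen in Step 4, and fix $\omega\in(0,1)$. Put $u_0=0$ and $u_k=(k+\omega)/n$ for $1\le k\le n$. Set
\[
\gamma_k=\Gamma u_k^4,\qquad a_k=\sqrt{\gamma_k},\qquad\delta_k=a_{k+1}-a_k,\qquad\Delta_k=M_{\gamma_{k+1},i}-M_{\gamma_k,i}.
\]
Since $\gamma_n\ge\Gamma$, we have $\sum_{k<n}\E\Delta_k^2\ge V_i/2$. Also $\delta_0\le4\sqrt\Gamma/n$, and $\delta_k\le3\sqrt\Gamma u_k/n$ with $u_k<1$ for $1\le k<n$.

Let $Z_k=B_{\gamma_k}/a_k$ for $k\ge1$, and let $Z_0$ be an independent standard Gaussian vector. Put $Y_k=a_kX+Z_k$. It is measurable for $\mathcal H_k:=\F_{\gamma_k}\vee\sigma(Z_0)$, and $\E[\Delta_k\mid\mathcal H_k]=0$.

Let $\nu=X/|X|$, or a fixed unit vector if $X=0$. Then $\tilde B_t=\nu\cdot B_{\Gamma t}/\sqrt\Gamma$ is a standard Brownian motion. The variable
\[
\Theta=\max\Bigl\{1,\ |\nu\cdot Z_0|,\ \sup_{0<t\le1}t^{-1/4}|\tilde B_t|\Bigr\}
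\]
is independent of $X$. Doob's inequality on dyadic intervals gives $\E\Theta^2\le C$. Define $\G=\{8\sqrt\Gamma\,|X|\,\Theta\le n\}$. By Markov's inequality,
\begin{equation}
\Pr(\G^c)\le C\,\Gamma V/n^2 .
\label{eq:bad}
\end{equation}
For $1\le k<n$ we have $u_k|\nu\cdot Z_k|=|\tilde B_{u_k^4}|/u_k\le\Theta$. So on $\G$, for all $0\le k<n$ at once,
\[
\delta_k|X|\le\tfrac12,\qquad\delta_k|X\cdot Z_k|\le\tfrac12 .
\]

\paragraph{Step 3: on the good event each increment is nearly predictable.}
Write $M_{\gamma_{k+1},i}=h(Y_{k+1})$ and $f(X)=\E[h(Y_{k+1})\mid X]$. Then $\E(h(Y_{k+1})-f(X))^2=\bar P_i(\gamma_{k+1})$. Given $X$, the density of $Y_k$ relative to that of $Y_{k+1}$ is
\[
\Lambda(y)=\exp\bigl(-\delta_kX\cdot(y-a_kX)+\delta_k^2|X|^2/2\bigr).
\]
On $\G$ we have $\Lambda(Y_k)\le e^{5/8}<2$. Hence
\[
\E\bigl[(h(Y_k)-f(X))^2;\G\bigr]
\le\E\bigl[(h(Y_k)-f(X))^2;\Lambda(Y_k)\le2\bigr]
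\le2\bar P_i(\gamma_{k+1}).
\]
The variable $\hat\Delta_k=h(Y_k)-M_{\gamma_k,i}$ is $\mathcal H_k$-measurable, and $\Delta_k-\hat\Delta_k=h(Y_{k+1})-h(Y_k)$. So
\begin{equation}
\E\bigl[(\Delta_k-\hat\Delta_k)^2;\G\bigr]\le6\bar P_i(\gamma_{k+1}).
\label{eq:pred}
\end{equation}

\paragraph{Step 4: a nearly predictable martingale increment is small.}
Write $\E_k$ for expectation given $\mathcal H_k$, and put $\pi_k=\Pr(\G^c\mid\mathcal H_k)$. On $\{\pi_k\le1/2\}$, the fact that a mean minimises squared error gives
\[
\E_k[\Delta_k^2;\G]\le\E_k[(\Delta_k-\hat\Delta_k)^2;\G]+\frac{(\E_k[\Delta_k;\G])^2}{1-\pi_k}.
\]
Here $\E_k[\Delta_k;\G]=-\E_k[\Delta_k;\G^c]$. By Cauchy--Schwarz and $\pi_k\le1-\pi_k$, the last term is at most $\E_k[\Delta_k^2;\G^c]$. With \eqref{eq:pred},
\[
\E\Delta_k^2\le6\bar P_i(\gamma_{k+1})+2\,\E[\Delta_k^2;\G^c]+\E[\Delta_k^2;\pi_k>1/2].
\]
Let $\mathcal B=\G^c\cup\{\max_k\pi_k>1/2\}$. Since $(\pi_k)$ is a non-negative martingale, $\Pr(\mathcal B)\le3\Pr(\G^c)$. Summing over $k$ and using \eqref{eq:burk},
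\[
\frac{V_i}2\le6\sum_{k=1}^n\bar P_i(\gamma_k)+27V_i\sqrt{3\kappa\Pr(\G^c)} .
\]
By \eqref{eq:bad}, the choice $n=\lceil C_1\sqrt{\kappa\Gamma V}\,\rceil$ with a large absolute constant $C_1$ makes the last term at most $V_i/4$. Thus $\sum_{k=1}^n\bar P_i(\gamma_k)\ge V_i/24$ for every $\omega$.

\paragraph{Step 5: average over the grid.}
Integrating over $\omega$ gives
\[
\frac{V_i}{24}\le n\int_{1/n}^{1+1/n}\bar P_i(\Gamma u^4)\,du\le2n\int_0^\infty\bar P_i(\Gamma u^4)\,\frac{du}u=\frac{n\rho V_i}2 .
\]
Substituting $n$ and $\Gamma$,
\[
\frac1{12}\le\rho+2C_1\sqrt{\kappa V/V_i}\;\rho^{3/2}.
\]
Since $\kappa V/V_i\ge1$, it follows that $\rho\ge c\,(V_i/\kappa V)^{1/3}$. The bound on the total follows from $\sum_iV_i^{4/3}\ge d^{-1/3}V^{4/3}$. \qed

\section{Proof of Theorem~\ref{thm:peak}}
\label{app:peak}

For the upper bound, $\sup_sP_i(s,X)\le\E[\sup_\gamma M_{\gamma,i}^2\mid X]$, and Doob's inequality bounds the expectation by $4V_i$. The middle inequality is immediate. For the lower bound, put $S(x)=\sup_s\sum_iP_i(s,x)$ and write $\E S(X)=\rho V$.

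\paragraph{Step 1: the peak controls the mean Jacobian.}
Summing \eqref{eq:sandwich} over $i$ gives, in Frobenius norm,
\begin{equation}
\|\bar\Sigma_\gamma(x)\|_F\le\sqrt{S(x)/\gamma}.
\label{eq:jac}
\end{equation}
Consequently
\begin{equation}
\sum_i\mmse_i(\gamma)=\E\tr\bar\Sigma_\gamma(X)\le\sqrt{d\rho V/\gamma}.
\label{eq:early}
\end{equation}
In particular $\rho>0$.

\paragraph{Step 2: fluctuation and drift.}
Fix $\delta>0$ and an integer $n\ge1$, and put $\gamma_k=(k\delta)^2$. Let $\Delta_k=M_{\gamma_{k+1}}-M_{\gamma_k}\in\R^d$ and $D_k(X)=\E[\Delta_k\mid X]$. Given $X$, each endpoint of the increment has total variance at most $S(X)$. So
\begin{equation}
\E|\Delta_k-D_k(X)|^2\le4\rho V .
\label{eq:fluct}
\end{equation}
In \eqref{eq:filter}, the integral $\int\Sigma_\gamma\,dB_\gamma$ is a square-integrable martingale in the filtration that also reveals $X$ at time zero. Its increments have mean zero given $X$. Hence, for almost every $x$,
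\[
D_k(x)=\int_{\gamma_k}^{\gamma_{k+1}}\E[\Sigma_\gamma(X-M_\gamma)\mid X=x]\,d\gamma .
\]
Define
\[
Q_k(x)=\int_{\gamma_k}^{\gamma_{k+1}}\E[(X-M_\gamma)^{\!\top}\Sigma_\gamma(X-M_\gamma)\mid X=x]\,d\gamma .
\]
Conditioning on $\F_\gamma$ and using \eqref{eq:iso},
\[
\E Q_k(X)=\int_{\gamma_k}^{\gamma_{k+1}}\E\tr\Sigma_\gamma^2\,d\gamma=\E|\Delta_k|^2,
\qquad\text{so}\qquad\sum_k\E Q_k(X)\le V.
\]
For a unit vector $u$, apply Cauchy--Schwarz to the positive semi-definite form $\Sigma_\gamma$, and then use \eqref{eq:jac}:
\[
(u\cdot D_k(x))^2\le Q_k(x)\int_{\gamma_k}^{\gamma_{k+1}}u^{\!\top}\bar\Sigma_\gamma(x)\,u\,d\gamma\le Q_k(x)\sqrt{S(x)}\int_{\gamma_k}^{\gamma_{k+1}}\frac{d\gamma}{\sqrt\gamma}.
\]
The last integral equals $2\delta$. Maximising over $u$,
\begin{equation}
|D_k(x)|^2\le2\delta\sqrt{S(x)}\;Q_k(x).
\label{eq:drift}
\end{equation}

\paragraph{Step 3: choose the grid.}
Put $\tau=72^2\kappa\rho V$ and $\delta=1/(16\sqrt\tau)$. By \eqref{eq:drift},
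\[
\sum_k\E[|D_k(X)|^2;S(X)\le\tau]\le V/8 .
\]
Markov's inequality gives $\Pr(S(X)>\tau)\le1/(72^2\kappa)$. This event depends only on $X$. By Jensen's inequality and \eqref{eq:burk}, summed over voxels,
\[
\sum_k\E[|D_k(X)|^2;S(X)>\tau]\le\sum_k\E[|\Delta_k|^2;S(X)>\tau]\le V/8 .
\]
Take $n=\lceil2304\,\rho\sqrt{\kappa d}\,\rceil$. Then $\gamma_n\ge4d\rho/V$, so by \eqref{eq:early} the total MMSE at $\gamma_n$ is at most $V/2$. Adding the drift and the fluctuation \eqref{eq:fluct},
\[
\frac V2\le\sum_{k<n}\E|\Delta_k|^2\le\frac V4+4n\rho V .
\]
Therefore $1/16\le\rho+2304\sqrt{\kappa d}\,\rho^2$, and $\rho\ge c\,(\kappa d)^{-1/4}$. \qed

\end{document}
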